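# Limits of Toll Design: Size Lower Bounds for Dynamic Programming Relaxations of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large an approximation of the dynamic program for the traveling salesman problem (TSP) must be to improve on the Held-Karp bound. Our main result concerns the state space relaxations of Christofides, Mingozzi and Toth, which replace the set of remaining cities by a label that can be updated as cities are visited. We allow $2^{o(n)}$ labels, chosen after the costs are known, together with optimal Lagrangian tolls on all degree and subtour constraints. Under the triangle inequality, the worst-case ratio of the resulting bound converges to exactly the Held-Karp integrality gap, for both symmetric and asymmetric costs. On every Euclidean instance in the unit square, the bound exceeds Held-Karp by only $o(\sqrt n)$.

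We then consider relaxations that remember selected visited cities. An ng-route relaxation with at most $n^2+1$ states and tolls on single cities always attains at least the Held-Karp bound. However, no combination of memory and labels of size $2^{o(n)}$ has asymptotic ratio below $4/3$. Finally, we show that every cost-independent approximate linear program with $2^{o(\sqrt n)}$ basis vectors has asymptotic ratio at least $3/2$ on planar directed networks.

**Keywords:** traveling salesman problem, state space relaxation, approximate linear program, ng-route, Held-Karp bound

## 1 Introduction

The *dynamic program* (DP) for the *traveling salesman problem* (TSP) [3, 13] has a state for each city and each set of cities still to be visited. Christofides, Mingozzi and Toth [6] obtained tractable lower bounds by keeping only a summary of this set and penalizing cities that are not visited exactly once. Such *state space relaxations*, and successors such as ng-routes [1], are a standard ingredient of exact routing algorithms.

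Toriello [26] placed state space relaxation and the classical polyhedral bounds in one *approximate linear programming* (ALP) framework. There, a choice of basis for the cost-to-go is a system of tolls charged to the salesman. His affine basis gives exactly the Held-Karp bound [25], and richer approximations do better on some instances. This leaves open how much can be gained by enlarging the approximation.

Lower bounds for extended formulations do not answer this question. Exponential bounds were recently proved for linear and semidefinite formulations that approximate the metric TSP closely enough [28]. They count the constraints of a formulation that does not depend on the costs. An ALP may have exponentially many constraints, and a state space relaxation is often designed for the instance at hand.

Let $N=\{1,\dots,n\}$ be the cities, let $0$ be the depot, and let $c_{ij}$ be the travel costs. We call $c$ *metric* if it is non-negative and satisfies the triangle inequality. Symmetry is not assumed, and cities may coincide. For an arc vector $x$ and $\varnothing\neq U\subseteq N$, let $e_U(x)$ be the total flow entering $U$, and write $e_i$ for $e_{\{i\}}$. The Held-Karp bound [14] is

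$$
\begin{aligned}
\mathrm{HK}=\min\ & \langle c,x\rangle && \text{(1a)}\\
\text{s.t. } & x\ge 0 \text{ is a circulation with one unit leaving } 0 && \text{(1b)}\\
& e_i(x)=1,\quad \forall\, i\in N && \text{(1c)}\\
& e_U(x)\ge 1,\quad \forall\, \varnothing\ne U\subseteq N. && \text{(1d)}
\end{aligned}
$$

Dropping (1d) gives the assignment bound $\mathrm{AP}$. We write $\mathrm{OPT}$ for the cost of an optimal tour.

The *integrality gap* is the supremum of $\mathrm{OPT}/\mathrm{HK}$ over metric instances. For symmetric costs it is at least $4/3$, is conjectured to equal $4/3$ [10], and is below $3/2$ [17]. For asymmetric costs it is a constant that is at least $2$ [5, 27].

We make three contributions.

i) We prove that the relaxations of [6] with $2^{o(n)}$ labels have asymptotically the same worst-case ratio as Held-Karp, even when they are tailored to the instance and combined with optimal tolls on (1c) and (1d). The proof does not require knowing the integrality gap. With tolls on (1c) alone, the ratio is unbounded. The limitation extends to all Euclidean instances in the unit square, up to an additive $o(\sqrt n)$.

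ii) We show that selective memory can be exponentially more efficient. For arbitrary costs, suitable ng-route neighborhoods of size at most $1+\log_2 n$ give a bound of at least $\mathrm{HK}$ using tolls on (1c) alone. A ratio bounded below $4/3$ still requires exponential size.

iii) We prove that no cost-independent basis of dimension $2^{o(\sqrt n)}$ has asymptotic ratio below $3/2$ for the asymmetric TSP, even on planar networks.

The closest work to (ii) that we know is [29], which studies the choice of ng-route memory and worst-case guarantees for the resulting bounds. We credit the techniques we borrow where they are used.

Section 2 treats labels, Section 3 treats memory, and Section 4 treats cost-independent bases. Section 5 concludes. A *walk* is a sequence $(0,i_1,\dots,i_\ell,0)$ with $\ell\ge1$, all $i_h\in N$, and no city twice in a row. We identify a walk with the vector that counts its arcs, which satisfies (1b). We identify a city with its singleton set.

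## 2 State Space Relaxation with Optimal Tolls

**Definition 1** ([6]; see also [26, Lemma 1]). A *labeling* is a map $g:2^N\to G$ such that

$$g(U)=g(U'),\ j\in U\cap U'\quad\Longrightarrow\quad g(U\setminus j)=g(U'\setminus j).$$

For $j\in U$, we write $\tau_j(g(U))=g(U\setminus j)$.

A walk starts with label $g(N)$. At city $i$ with label $\gamma$, it may move to $j\in N$ if there is a *witness*: a set $U$ with $g(U)=\gamma$, $j\in U$ and $i\notin U$. The label then becomes $\tau_j(\gamma)$. The walk may return to the depot when its label is $g(\varnothing)$. A walk that obeys these rules is *admissible*.

The displayed condition is what allows the relaxed recursion to be written in terms of labels. Every tour is admissible.

**Example 2.** The labeling $g(U)=|U|$ gives the $n$-path relaxation [15]. Other labelings include weighted sums $\sum_{j\in U}q_j$, their residues modulo an integer, and $U\cap W$ for a fixed set $W$. A tuple of labelings is again a labeling.

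For a relaxation $R$, meaning a set of admissible walks that contains all tours, define

$$
L_2(R)=\sup_{\lambda\in\mathbb R^N,\ \mu\ge0}\ \ \inf_{x\in R}\ \Big\{\langle c,x\rangle+\sum_{i\in N}\lambda_i\big(1-e_i(x)\big)+\sum_{\varnothing\ne U\subseteq N}\mu_U\big(1-e_U(x)\big)\Big\}. \tag{2}
$$

Define $L_1(R)$ in the same way with $\mu=0$. We write $L_1(g)$ and $L_2(g)$ when $R$ is given by a labeling $g$.

Thus $L_1$ uses the best tolls on cities, and $L_2$ also uses the best tolls on sets of cities. Linear programming duality gives $\mathrm{AP}\le L_1\le \mathrm{OPT}$ and $\mathrm{HK}\le L_2\le\mathrm{OPT}$.

**Lemma 3.** *Let $x$ be a random admissible walk taking finitely many values. If $\mathbb E x$ satisfies* (1c)*, then $L_1\le\langle c,\mathbb Ex\rangle$. If it also satisfies* (1d)*, then $L_2\le\langle c,\mathbb Ex\rangle$.*

*Proof.* Bound the infimum in (2) by the expectation. □

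### 2.1 Main Results

Let $c^0$ be a metric instance on $\{0,\dots,n_0\}$. Its *$K$-fold bouquet* consists of $K$ copies of these cities and a depot. The depot coincides with every copy of city $0$, and travel from $i$ in one copy to $j$ in another costs $c^0_{i0}+c^0_{0j}$, where $c^0_{00}=0$. We allow additional cities located at the depot. The bouquet is metric, and it is symmetric if $c^0$ is.

**Theorem 4.** *For every metric instance $c^0$ and every $\varepsilon>0$ there is $\delta>0$ with the following property. On the $K$-fold bouquet, $\mathrm{OPT}=K\cdot\mathrm{OPT}(c^0)$, while every labeling with $|G|\le e^{\delta K}$ satisfies*

$$L_1(g)\le K\big(\mathrm{AP}(c^0)+\varepsilon\big),\qquad L_2(g)\le K\big(\mathrm{HK}(c^0)+\varepsilon\big).$$

The instance is fixed before the labeling, so $g$ may depend on the costs in any way.

**Corollary 5.** *Let $1\le B(n)=2^{o(n)}$. For each instance with $n$ cities, let $L_1^*$ and $L_2^*$ be the best bounds over all labelings with at most $B(n)$ labels. Then, as $n\to\infty$:*

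*i) The supremum of $\mathrm{OPT}/L_2^*$ over metric instances converges to the asymmetric integrality gap. Over symmetric metric instances, it converges to the symmetric integrality gap.*

*ii) The infimum of $L_1^*/\mathrm{OPT}$ over symmetric metric instances with $\mathrm{OPT}>0$ converges to zero.*

*Proof.* For (i), the inequality $L_2^*\ge\mathrm{HK}$ gives one direction. For the other, apply Theorem 4 with $K=\lfloor n/(n_0+1)\rfloor$ to an instance whose ratio is close to the gap.

For (ii), let $c^0$ have two cities, counting the depot, at each of two points a unit distance apart. Then $\mathrm{AP}(c^0)=0$ and $\mathrm{OPT}(c^0)=2$. □

The same limitation appears without any special construction.

**Theorem 6.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. If the cities and the depot are any points of the unit square with Euclidean costs, then every labeling with $|G|\le e^{\delta n}$ satisfies*

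$$\mathrm{HK}\le L_2(g)\le \mathrm{HK}+\varepsilon\sqrt n.$$

For independent uniform points, $\mathrm{OPT}/\sqrt n$ and $\mathrm{HK}/\sqrt n$ converge almost surely to constants [2, 11], and these constants differ [9]. Hence labelings with $2^{o(n)}$ labels close only a vanishing fraction of the gap on such instances.

### 2.2 Following Fractional Solutions Locally

Both theorems follow from one lemma. It says that admissible walks can imitate any fractional solution assembled from small pieces.

Partition $N$ into an ordered list of *cells* $C_1,\dots,C_r$, and choose an *anchor* $a_k\in C_k$ in each. Let $\Lambda$ be the cost of the walk $(0,a_1,\dots,a_r,0)$.

A *route* for $C_k$ is a sequence of its cities that begins with $a_k$, contains $a_k$ only once, and has no city twice in a row. Its cost includes the return to $a_k$. Fix a route $\theta_k$ that lists each city of $C_k$ once, and let $t_k$ be its cost.

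Given integers $s$ and $D$, we designate some cells as *active*. An active cell satisfies $2\le|C_k|\le s$. It comes with $D$ routes that together contain each of its cities exactly $D$ times, and $w_k$ denotes their average cost. These routes are *connected* if together they enter every non-empty subset of $C_k\setminus a_k$ at least $D$ times. For an inactive cell, put $w_k=t_k$.

**Lemma 7.** *For all $s$, $D$ and $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. Suppose that $c$ is metric, that there are at most $K$ cells, and that $t\ge0$ bounds $t_k$ for all active cells. Then every labeling with $|G|\le e^{\delta K}$ satisfies*

$$L_1(g)\le 2\Lambda+\sum_k w_k+\varepsilon Kt. \tag{3}$$

*If the routes of every active cell are connected, then* (3) *also holds for $L_2(g)$.*

The salesman begins with a short random excursion, after which his label says little about any particular cell. In most cells he can then replace $\theta_k$ by the given routes. The delicate point is that even small changes in the distribution of the label would accumulate over the cells. We therefore arrange the replacements in a cycle that preserves this distribution exactly. Step 1 below is a standard entropy argument, used in a related way in [4].

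*Proof.* Put $p=\varepsilon/4$, $H=2Ds$, $\kappa=Hs^H$ and $\delta=p\varepsilon^2/(8s\kappa^2)$. Write $C'_k=C_k\setminus a_k$.

*Step 1: Randomizing the label.* Independently for each active cell, let $Z_k=\varnothing$ with probability $1-p$. Otherwise let $Z_k$ be a uniformly random city of $C'_k$. For inactive cells let $Z_k=\varnothing$. With $Z=\bigcup_k Z_k$, define

$$\Gamma_0=g(N\setminus Z),\qquad \Gamma_k=g\big((C'_k\cup C_{k+1}\cup\dots\cup C_r)\setminus Z\big).$$

By Definition 1, $\Gamma_k$ is a function of $\Gamma_0,Z_1,\dots,Z_{k-1}$. Let $I_k=I(\Gamma_k;Z_k)$ be the mutual information, in natural logarithms. Independence, data processing and the chain rule [7] give

$$\sum_k I_k\le\sum_k I(\Gamma_0;Z_k\mid Z_1,\dots,Z_{k-1})\le\ln|G|\le\delta K.$$

Put $\eta_k=\sqrt{2sI_k/p}$. By the Cauchy-Schwarz inequality,

$$\kappa\sum_k\eta_k\le\kappa K\sqrt{2s\delta/p}=\varepsilon K/2. \tag{4}$$

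In Steps 2 and 3 we fix an active cell $k$. Let $\pi$ be the law of $\Gamma_k$ given $Z_k=\varnothing$. For $v\in C'_k$, the law of $\Gamma_k$ given $Z_k=v$ is the image measure $\pi_v=\tau_v\pi$.

Each value of $Z_k$ has probability at least $p/s$. By Pinsker's inequality, each conditional law is therefore within total variation distance $\sqrt{sI_k/(2p)}$ of the law of $\Gamma_k$. Hence

$$\sum_\gamma\big(\pi_v(\gamma)-\pi(\gamma)\big)^+\le\eta_k,\qquad\forall\, v\in C'_k. \tag{5}$$

*Step 2: Labels that permit repeated visits.* Call a label *fresh* if it lies in the support of $\pi$. A fresh label is the label of a set that contains $C'_k$ and all later anchors, but not $a_k$. Consequently, the maps $\tau_v$ for $v\in C'_k$ are defined on fresh labels, and any two distinct ones commute there.

Given a word over the alphabet $C'_k$, consider the following experiment. Draw a label from $\pi$ and read the word one letter at a time. On reading $v$, apply $\tau_v$. If the new label is $\gamma'$, survive with probability $\min\{1,\pi(\gamma')/\pi_v(\gamma')\}$.

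If the surviving measure is at most $\pi$ before a step, it is at most $\pi_v$ after applying $\tau_v$, and at most $\pi$ after the survival test. By (5), the step loses mass at most $\eta_k$. In particular, surviving labels are always fresh.

Let $\sigma(\gamma)$ be the smallest probability of survival from $\gamma$, over all words of length $H$. Define $\varphi(\gamma)=\sigma(\gamma)\pi(\gamma)$. There are at most $s^H$ such words, so

$$\varphi(G)\ge1-\kappa\eta_k. \tag{6}$$

From a label in the support of $\varphi$, every word of length at most $H$ passes through fresh labels only. Transposing adjacent letters does not change the result, so the result depends only on the vector $b\in\mathbb Z_+^{C'_k}$ of letter counts. Denote this map by $\tau^b$. Comparing with the experiment for a word with counts $b$ gives

$$\tau^b\varphi\le\pi\qquad\text{whenever }\|b\|_1\le H. \tag{7}$$

*Step 3: A cyclic exchange.* Let $\alpha_1,\dots,\alpha_D$ be the count vectors on $C'_k$ of the cell's $D$ routes. Their sum is $D\mathbf 1$. Define

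$$b_0=D\mathbf 1,\qquad b_q=b_{q-1}+\alpha_q-\mathbf 1\quad(q=1,\dots,D).$$

Then $b_q\ge0$, $b_D=b_0$ and $b_{q-1}+\alpha_q\le2D\mathbf 1$. All these vectors therefore have norm at most $H$.

By (7), the measure $\psi=\frac1D\sum_{q=1}^D\tau^{b_{q-1}}\varphi$ is at most $\pi$. Send the part $\frac1D\tau^{b_{q-1}}\varphi$ of $\pi$ along the $q$-th route, and send the remainder $\pi-\psi$ along $\theta_k$. This specifies a randomized choice of route for each fresh label.

Let $T$ be the map on fresh labels induced by $\theta_k$. Since $b_D=b_0$, the law of the label at the end of the route is

$$\frac1D\sum_{q=1}^D\tau^{b_q+\mathbf 1}\varphi+T(\pi-\psi)=T\psi+T(\pi-\psi)=T\pi. \tag{8}$$

This is exactly the law obtained by always following $\theta_k$.

Every move in this rule has a witness. For $\theta_k$, start from a set that makes the initial label fresh and delete cities as they are visited. On each of the other routes, all labels are fresh. For the move out of $a_k$, use a set that makes the current label fresh. For a move out of $u\in C'_k$, take such a set for the label held just before visiting $u$, and delete $u$ from it. These sets also witness the move to the next anchor.

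*Step 4: The walk.* The salesman draws $Z$, visits its cities in cell order, and goes to $a_1$. His label is then $\Gamma_1$.

Suppose he is at $a_k$ and his label has the law of $\Gamma_k$. He draws a new copy of $Z$, conditioned on $\Gamma_k$ being equal to his label, and proceeds as follows.

- If the cell is inactive, he follows $\theta_k$.
- If the new copy has $Z_k=v$, he follows $\theta_k$ with $v$ omitted.
- Otherwise he uses the rule of Step 3.

In the first two cases, the new copy of $Z$ supplies the witnesses. By (8), he ends the cell with a label distributed as $g((C_{k+1}\cup\dots\cup C_r)\setminus Z)$. He therefore reaches $a_{k+1}$ with the law of $\Gamma_{k+1}$. After the last cell his label is $g(\varnothing)$, and he returns to the depot. The walk is admissible.

*Step 5: Constraints.* Anchors and cities of inactive cells are visited exactly once. Consider a city of $C'_k$ in an active cell. It lies on the initial excursion with probability $p/|C'_k|$, and its expected number of later visits is $1-p/|C'_k|$. This proves (1c).

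Now suppose the routes are connected, and let $\varnothing\ne U\subseteq N$. If $U$ contains an anchor or meets an inactive cell, every realization enters $U$. Otherwise there are three cases.

- If $|U\cap C'_k|\ge2$ for some $k$, then $\theta_k$ enters $U$ even with one city omitted, and the $D$ routes enter $U$ at least once on average.
- If $U$ meets at least two cells, each in one city, then the expected number of entries is at least $2(1-p)\ge1$.
- If $U$ is a single city, then (1c) applies.

This proves (1d).

*Step 6: Cost.* By the triangle inequality, the initial excursion closed at the depot has expected cost at most $\Lambda+pKt$. The remainder of the walk, started from the depot, costs at most $\Lambda$ plus the costs of the routes used. By (6), the expected route cost in an active cell is at most $w_k+(p+\kappa\eta_k)t$. Summing, and using (4) and Lemma 3, gives (3). □

*Proof of Theorem 4.* A tour of the bouquet induces a closed walk through all cities of each copy, and its cost is the sum of the costs of these walks. Shortcutting gives $\mathrm{OPT}\ge K\cdot\mathrm{OPT}(c^0)$. Concatenating optimal tours gives equality.

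Make each copy an active cell, anchored at its copy of city $0$. Put any additional cities in one inactive cell. Then $\Lambda=0$ and there are at most $2K$ cells.

Let $x^0$ be a rational optimal solution of (1) for $c^0$, and choose $D$ so that $Dx^0$ is integral. Then $Dx^0$ is a connected Eulerian multigraph with all in-degrees equal to $D$. Cut an Euler tour of it at the visits to $0$. This yields $D$ connected routes with average cost $\mathrm{HK}(c^0)$. Since $s$, $D$ and $t$ depend only on $c^0$, Lemma 7 with a sufficiently small error parameter proves the bound on $L_2$.

For $L_1$, let $x^0$ be a rational convex combination of an optimal assignment and a tour, with small positive weight on the tour. Its support is connected, so the same construction gives $D$ routes. Their average cost can be made at most $\mathrm{AP}(c^0)+\varepsilon/2$, and the first part of Lemma 7 applies. □

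*Proof of Theorem 6.* Assume $\varepsilon\le1/2$. It suffices to prove the upper bound with error $O(\varepsilon\sqrt n)$, where all implied constants are absolute.

Put $q=\lceil\varepsilon\sqrt n\rceil$ and $s=\lceil\varepsilon^{-4}\rceil$. Cover the unit square by a $q\times q$ grid of squares of side $2/q$, placed so that no point of the instance lies on a grid line. The cells are the non-empty sets of cities in the squares, ordered by sweeping the rows in alternating directions. Then $\Lambda=O(q)$.

Declare a cell active if it has between $3$ and $s$ cities. Any $h$ points in one square have a tour of length $O(\sqrt h/q)$ [8], and we take such tours as the routes $\theta_k$. The inactive cells then contribute

$$O(q)+O\big(n/(q\sqrt s)\big)=O(\varepsilon\sqrt n)$$

to $\sum_k w_k$.

Let $D$ be a common denominator of all vertices of the polytopes (1) with at most $s$ points. As in the previous proof, each active cell has $D$ connected routes with $w_k=\mathrm{HK}(C_k)$. We claim that

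$$\sum_{k\text{ active}}\mathrm{HK}(C_k)\le\mathrm{HK}+O(q). \tag{9}$$

We use the *parsimonious property* [12]. For symmetric metric costs, suppose non-negative edge weights put weight at least $2$ on every cut that separates two points of a set $C$. Then their cost is at least $\mathrm{HK}(C)$, even if they use points outside $C$.

Let $x$ be optimal for (1), and give the segment between $i$ and $j$ weight $x_{ij}+x_{ji}$. Fix a square. Keep the portions of segments that lie in it, and add its boundary with weight $2$, subdivided at the corners and the crossing points.

Consider a cut that separates two cities of the cell. If it splits the boundary, its weight is at least $2$. Otherwise one side consists only of original points inside the square, and the cut has weight at least $2$ by (1b) and (1d). So $\mathrm{HK}(C_k)$ is at most the cost of the retained portions plus $O(1/q)$. Summing over the squares proves (9).

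Finally, apply Lemma 7 with $K=q^2$, $t=O(s/q)$ and error parameter $1/s$. Its error term is $O(q)$. Since $K\ge\varepsilon^2n$, the lemma covers all labelings with $|G|\le e^{\delta n}$, for some $\delta$ that depends only on $\varepsilon$. □

## 3 Relaxations with Memory

A label does not depend on the order in which cities were visited. Several later relaxations do use the order, in deciding which visits to forget.

**Definition 8.** A *memory scheme* has a finite state set $Q$, an initial state, and a set $M(q)\subseteq N$ for each $q\in Q$. The set is empty for the initial state. In state $q$, a move to a city of $M(q)$ is forbidden. A move to any $j\notin M(q)$ leads to a specified state $q'$ with $M(q')\subseteq M(q)\cup j$.

A scheme may be combined with a labeling, in which case walks must be admissible for both. The *size* of the combination is $|Q||G|$.

Elimination of short cycles [16] is a memory scheme, and so is each stage of decremental state space relaxation [21]. The *ng-route* relaxation [1] is a third example. It assigns a neighborhood $N_j\ni j$ to each city, and on arrival at $j$ it replaces the memory $M$ by $(M\cap N_j)\cup j$.

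**Theorem 9.** *For arbitrary real costs there are neighborhoods with $|N_j|\le1+\log_2n$ whose ng-route relaxation satisfies $L_1\ge\mathrm{HK}$. This relaxation has at most $n^2+1$ states.*

In tolling terms, the toll for a set is collected at a single representative city. The salesman remembers that representative for as long as he stays in the set. The heavy path rule of Sleator and Tarjan [24] keeps the number of remembered cities small.

*Proof.* By duality, there are $\lambda$ and $\mu\ge0$ for which the expression in braces in (2) is at least $\mathrm{HK}$ for every $x$ satisfying (1b). These multipliers form a polyhedron. Choose them to minimize $\sum_U\mu_U|U|(n+1-|U|)$.

The usual uncrossing argument shows that the support of $\mu$ is laminar. Indeed, suppose $U$ and $W$ are in the support, intersect, and are not nested. Move a small equal amount of weight from $U$ and $W$ to $U\cap W$ and $U\cup W$. Since $e_U+e_W\ge e_{U\cap W}+e_{U\cup W}$, the expression in braces does not decrease. The chosen objective strictly decreases, a contradiction.

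Add all singletons to this laminar family. For a member $U$, let $\rho(U)$ be the city reached by repeatedly passing to a largest child, with ties broken in a fixed way. Define

$$N_j=\{\rho(U):U\text{ is a member containing }j\}.$$

As we go up the chain of members containing $j$, the value of $\rho$ changes only when the size at least doubles. Hence $|N_j|\le1+\log_2n$. Apart from the initial state, a state is a pair $(j,M)$ with $j\in M\subseteq N_j$. There are at most $n^2$ such pairs.

Every city of a member $U$ has $\rho(U)$ in its neighborhood. An admissible walk must therefore leave $U$ between any two visits to $\rho(U)$, so $e_U(x)\ge e_{\rho(U)}(x)$. Moving each toll $\mu_U$ onto the city $\rho(U)$ thus cannot decrease the expression in (2) for any admissible walk. The resulting city tolls prove $L_1\ge\mathrm{HK}$. □

Together with Theorem 4, this separates the two kinds of relaxation exponentially. On the bouquets used in Corollary 5(ii), where $\mathrm{HK}=\mathrm{OPT}$, a memory scheme of quadratic size gives $L_1=\mathrm{OPT}$. A labeling needs $2^{\Omega(n)}$ labels for $L_1$ to reach any fixed positive fraction of $\mathrm{OPT}$.

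The next theorem limits what further memory can achieve.

**Theorem 10.** *For all integers $h,K\ge1$ there is a symmetric metric instance with $n=3hK+1$ cities and $\mathrm{OPT}\ge(4h+2)K$ that has the following property. For $0<\varepsilon<1$, every combination of a memory scheme and a labeling of size less than $e^{\varepsilon^2K/2}$ satisfies*

$$L_2\le(h+1)\big((3+\varepsilon)K+1\big).$$

*In particular, guaranteeing any fixed ratio below $4/3$ requires size $2^{\Omega(n)}$.*

*Proof.* We use $K$ copies of the familiar three-path example. Each copy consists of three internally disjoint paths of $h+1$ unit edges, joining the depot to a common far end. The $h$ interior vertices of each path are cities, and the far end is not. One more city $d$ is located at the depot. Costs are shortest path distances.

Consider a closed walk in this network that visits the depot and all cities. The edges of one path are used with multiplicities of equal parity. An odd path costs at least $h+1$. An even path has at most one unused edge, so it costs at least $2h$. The three paths of a copy cannot all be odd, because the far end has even degree. Each copy therefore costs at least $4h+2$.

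For $S\subseteq\{1,\dots,K\}$, let $P_1(S)$ and $P_2(S)$ be the sets of cities on the first and second paths of the copies in $S$. The *opening* for $S$ takes these copies in order, going out along the first path and back along the second, and then visits $d$. Classify $S$ by two items: the memory state at the end of its opening, and the label $g(N\setminus P_1(S))$. Some class has more than $2^Ke^{-\varepsilon^2K/2}$ members.

Kleitman's theorem [18] states that a family of subsets of a $K$-set whose pairwise symmetric differences have size at most $2r<K$ has at most $\sum_{i\le r}\binom Ki$ members. For $r=\lfloor(1-\varepsilon)K/2\rfloor$, Hoeffding's inequality bounds this sum by $2^Ke^{-\varepsilon^2K/2}$. Hence one class contains sets $S$ and $S'$ with

$$|S\triangle S'|>(1-\varepsilon)K-1.$$

Let $x$ be the walk that performs the opening for $S$ and then visits each city of

$$Y=N\setminus\big(P_1(S')\cup P_2(S)\cup d\big)$$

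once, copy by copy, in a cheapest order.

This walk is admissible for the labeling. Deleting $P_2(S)\cup d$ from the equally labeled sets $N\setminus P_1(S)$ and $N\setminus P_1(S')$ shows that the label after the opening is $g(Y)$. The subsets of $Y$ then serve as witnesses.

It is also admissible for the memory scheme. The openings for $S$ and $S'$ end in the same state, so its memory contains only cities visited by both. None of these lies in $Y$.

Define $x'$ by exchanging $S$ and $S'$, and choose $x$ or $x'$ with equal probability. A city of $P_1(S\triangle S')$ is visited twice by one walk, once on each side of $d$, and is not visited by the other. Every other city is visited once by each walk. This gives (1c).

For (1d), a set containing a city visited by both walks is entered by both. Any other non-empty set omits $d$ and contains a city visited twice by one walk, so that walk enters it at least twice.

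A copy in $S\triangle S'$ is served by two loops in one walk and by one loop in the other, each of length at most $2(h+1)$. Its average cost is at most $3(h+1)$. Each of the fewer than $\varepsilon K+1$ other copies costs at most $4(h+1)$ in both walks. Lemma 3 gives the stated bound. The last assertion follows by fixing $h$ large and $\varepsilon$ small. □

If the $4/3$ conjecture holds, Theorems 9 and 10 determine the best asymptotic ratio of these relaxations on symmetric metric instances. It is then $4/3$ for every size limit from $n^2+1$ to $2^{o(n)}$.

## 4 Cost-Independent Bases

We now remove all structural restrictions on the approximation. The dual of the DP is

$$
\begin{aligned}
\max\ & y_{0,N} && \text{(10a)}\\
\text{s.t. } & y_{0,N}-y_{i,N\setminus i}\le c_{0i},\quad y_{i,\varnothing}\le c_{i0},\quad\forall\, i\in N && \text{(10b)}\\
& y_{i,U\cup j}-y_{j,U}\le c_{ij},\quad\forall\, i\ne j\in N,\ U\subseteq N\setminus\{i,j\}. && \text{(10c)}
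\end{aligned}
$$

The ALP of [26] fixes vectors $b_{i,U}\in\mathbb R^m$ and requires $y_{i,U}=\langle b_{i,U},\lambda\rangle$ for some $\lambda\in\mathbb R^m$. If the basis could depend arbitrarily on the costs, the true cost-to-go alone would suffice. We therefore require the basis to be chosen before the costs.

**Theorem 11.** *Let $\ell\ge4$ be even, let $n\ge5\ell$, and let $0<\varepsilon\le1$. For every basis of dimension*

$$m\le(\varepsilon/24)^2\,3^{\sqrt{\varepsilon\ell/32}}$$

*there is an instance with $\mathrm{OPT}=3\ell$ whose ALP value is less than $(2+\varepsilon)\ell$. Its cities are located at vertices of a planar digraph with unit arc lengths, and its costs are shortest path distances.*

The theorem covers the family $P(\mathcal U_t)$ of [26] for $t=o(\sqrt n/\log n)$. It also covers polynomial cost-to-go approximations of degree $o(\sqrt n/\log n)$, whether or not their separation problems are tractable.

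We show that a good toll must detect whether two sets intersect. The resulting rank bound is of the type proved by Razborov [20] for set disjointness. We derive it directly, using the block composition and pattern matrix technique [22, 23] and the polynomial argument of [19].

*Proof.* The network has vertices $u_k$ and $v_k$ for $k\in\mathbb Z_\ell$, and arcs

$$u_k\to u_{k+1},\qquad u_{k-1}\to v_k,\qquad v_k\to u_{k+1}.$$

It is planar: draw the bypass through $v_k$ inside the cycle of the $u_k$ for even $k$, and outside for odd $k$.

Every closed walk in the network has length divisible by $\ell$. The bypass arcs form two disjoint cycles of length $\ell$. A Hamiltonian cycle would have to contain all these arcs, so none exists. Visiting all $2\ell$ vertices therefore costs at least $3\ell$, and the two cycles together with the cycle of the $u_k$ achieve this.

On the other hand, replacing any one $v_k$ by $u_k$ in its cycle makes the two cycles meet. Thus all vertices except $v_k$ can be visited at cost $2\ell$.

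Place one city at each $u_k$. Place the depot at $u_0$, and let $d$ be the city placed there. Reserve disjoint blocks $B_k$, $k\in\mathbb Z_\ell$, of four further cities each. For $a\in\prod_kB_k$, the instance $c^a$ places $a_k$ at $v_k$ and all remaining cities at $u_0$.

Suppose that for every $a$ the ALP has a feasible solution $y^a$ with value at least $(2+\varepsilon)\ell$. Let $U$ range over the sets consisting of exactly two cities from each block, and put

$$f(a,U)=y^a_{d,U}/\ell.$$

This matrix has rank at most $m$.

Sum the constraints of (10) along the two parts of a tour through the state $(d,U)$. The second part shows that $y^a_{d,U}\le3\ell$, and that $y^a_{d,U}\le0$ if $U$ contains no $a_k$. The first part shows that $y^a_{0,N}-y^a_{d,U}\le3\ell$, and that this difference is at most $2\ell$ if $U$ contains some $a_k$. Hence

$$|f|\le3,\qquad f(a,U)\le0\ \text{ if no }a_k\in U,\qquad f(a,U)\ge\varepsilon\ \text{ otherwise.} \tag{11}$$

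Let $\chi_k(a,U)$ be $-1$ if $a_k\in U$ and $1$ otherwise. With $a$ and $U$ independent and uniform, define

$$F(z)=\mathbb E\Big[f(a,U)\prod_k\big(1+z\chi_k(a,U)\big)\Big],\qquad -1\le z\le1.$$

The product is a probability density. Under it, the events $a_k\in U$ are independent and each has probability $(1-z)/2$. So $|F|\le3$.

For $z>-1$, the conditional mean of $f$ given that none of these events occurs is $F(1)$, which is non-positive. At $z=1-2/\ell$, at least one event occurs with probability more than $1/2$. By (11),

$$F(1-2/\ell)-F(1)\ge\varepsilon/2. \tag{12}$$

We next show that $F$ is close to a polynomial of low degree. Regard matrices as operators between $L^2$ spaces with uniform probability measures.

On one block, $\chi_k$ is a $4\times6$ matrix with zero row and column sums. Its rows have mean square $1$ and pairwise inner products $-1/3$. Its squared operator norm is therefore $\frac14(1+\frac13)=\frac13$. It follows that $\chi_J=\prod_{k\in J}\chi_k$ has operator norm $3^{-|J|/2}$.

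Because the row and column sums vanish, different sets $J$ give orthogonal row spaces and orthogonal column spaces. For every integer $r\ge0$ and $|z|\le1$, the operator $\sum_{|J|>r}z^{|J|}\chi_J$ thus has norm at most $3^{-(r+1)/2}$.

The operator $f$ has Hilbert-Schmidt norm at most $3$ and rank at most $m$, so its trace norm is at most $3\sqrt m$. If $F_r$ is the truncation of $F$ to degree $r$, we obtain

$$|F(z)-F_r(z)|\le3\sqrt m\;3^{-(r+1)/2},\qquad -1\le z\le 1.$$

Let $r$ be the largest integer less than $\sqrt{\varepsilon\ell/32}$. By the assumption on $m$, the last error is at most $\varepsilon/8$. So $|F_r|\le4$ on $[-1,1]$, and Markov's inequality for polynomials gives $|F_r'|\le4r^2$ there. Combining this with (12),

$$\varepsilon/4\le F_r(1-2/\ell)-F_r(1)\le8r^2/\ell<\varepsilon/4,$$

a contradiction. □

Table 1 collects the results.

| Approximation | May depend on costs | Size | Asymptotic worst-case ratio |
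|---|---|---|---|
| Labels, city tolls | yes | $2^{o(n)}$ | unbounded |
| Labels, city and set tolls | yes | $2^{o(n)}$ | equal to the Held-Karp gap |
| ng-routes, city tolls | yes | $n^2+1$ | at most the Held-Karp gap |
| Memory and labels, city and set tolls | yes | $2^{o(n)}$ | at least $4/3$ (symmetric) |
| Arbitrary ALP basis | no | $2^{o(\sqrt n)}$ | at least $3/2$ (planar, asymmetric) |

Table 1: Ratio of the optimal tour cost to the best bound of each type, on metric instances.

## 5 Conclusions

We have shown that state space relaxations in the sense of [6] need exponentially many labels to improve the worst-case ratio of the Held-Karp bound by a constant, however carefully they are fitted to the instance. Selective memory reaches the Held-Karp bound with quadratically many states, but needs exponential size to pass $4/3$. Our results leave two questions open.

The first concerns the exact ratios in the last two rows of Table 1. Neither of those lower bounds is shown to equal the Held-Karp gap, and for asymmetric costs both are strictly below it. Polynomial-size memory schemes, or polynomial bases of fixed degree, might therefore have a better worst-case guarantee than Held-Karp for the asymmetric TSP.

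The second concerns sums of many small relaxations, each chosen for the instance. A bouquet is solved exactly by giving every copy its own small DP and adding the results, although no single labeling of subexponential size improves appreciably on Held-Karp there. Our theorems do not cover such sums, and the ALP framework is a natural setting in which to study them.
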